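# A Slepian inequality for Fisher's combination of one-sided Gaussian p-values and its failure for heavy tailed transformations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fisher's method is generally expected to become more liberal as the p-values become more positively correlated. We prove a finite-sample form of this statement for one-sided p-values from jointly normal statistics. For any number of p-values and any positive weights, every upper $\alpha$ quantile of the null distribution of Fisher's statistic with $\alpha\le0.05$ is nondecreasing in each entry of the correlation matrix. The statement is false at $\alpha=0.16$. Hence, at levels up to $0.05$, the usual chi-square test is valid under nonpositive correlations and has at least its nominal size under nonnegative ones, and equicorrelation is least favourable among matrices whose correlations are bounded above by $\rho\ge0$. We also determine how heavy the transformation may be. For $\sum_i p_i^{-r}$, the monotonicity holds up to some level free of the dimension if and only if $r<1/2$, that is, if and only if the summands have finite variance. No such level exists for the Cauchy and Lévy combinations.

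*Key words and phrases:* Combining p-values; Ehrhard's inequality; Fisher's method; Gaussian copula; Slepian's inequality.

## 1. Introduction

The method of Fisher (1934) is a standard way to pool evidence from several tests, and its chi-square calibration assumes independence. Shared controls, overlapping samples and linkage among markers all violate that assumption. One remedy is to estimate the correlations and match moments, as in Brown (1975) and Kost and McDermott (2002). Another is to use a heavy tailed transformation, as in Wilson (2019) and Liu and Xie (2020). Both are motivated by the experience that positive correlation inflates the Type I error of Fisher's test.

Kim and Park (2023) compared light and heavy tailed combinations over the class $\mathcal F_{d,\rho}$ of $d\times d$ Gaussian correlation matrices with off-diagonal entries in $[0,\rho]$. For two of their statistics, the extreme members of this class are easy to find, because the Type I error is monotone in each correlation. This follows from a variance calculation for Stouffer's statistic, and from the inequality of Slepian (1962) for the minimum p-value.

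For Fisher's statistic, their display (3.4) asserts that independence minimizes the Type I error over $\mathcal F_{d,\rho}$ at every level. This cannot hold as stated. With $d=2$ and critical value $4$, the size is $3e^{-2}\approx0.406$ under independence and tends to $e^{-1}\approx0.368$ as the correlation tends to one. We therefore ask whether Fisher's statistic obeys a Slepian inequality at the levels used in practice, and which other transformations do.

Existing comparisons do not settle this question. Gaussian interpolation shows that a sum of increasing functions of the coordinates grows with the correlations in the *convex* order (Joag-Dev, Perlman and Pitt, 1983; Müller and Scarsini, 2000). That order does not compare tail probabilities, and quantiles of sums need not increase with correlation (Embrechts, McNeil and Straumann, 2002). Tail comparisons for quadratic forms, such as those of Székely and Bakirov (2003), rely on eigenvalues. Fogarty (2026) used Ehrhard's inequality to compare Gaussian measures of convex sets under the Loewner order, but two distinct correlation matrices are never comparable in that order.

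Among results on p-values, Vovk and Wang (2020) calibrated generalized means under arbitrary dependence, and Chi, Ramdas and Wang (2024) studied the Simes test and e-values under negative dependence. The closest result is due to Tian et al. (2023). For one-sided Gaussian p-values, they proved that perfect correlation is least favourable for generalized means with exponent at least one and thresholds below $1/(2d)$. They left smaller exponents, including Fisher's, unresolved, and studied the equicorrelated case asymptotically after finding it to be the worst in simulations.

In this paper, we prove the Slepian inequality for one-sided Gaussian p-values combined by Fisher's method, at all levels up to $0.05$. It holds in every dimension, for correlations of either sign, and with no asymptotic error. For general convex transformations we give a sufficient condition, together with a necessary condition that nearly matches it. These show that, among powers of p-values, the dividing line is finite variance.

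The main idea is a reduction of dimension. The derivative of a tail probability in one correlation depends on a weight involving only two coordinates. Ehrhard's inequality replaces all the remaining coordinates by a single one while preserving convexity. The sign of the derivative can then be read off in polar coordinates in $\mathbb R^3$, whatever the value of $d$.

Section 2 sets up the statistics. Section 3 treats Fisher's method, and Section 4 treats heavier transformations. Section 5 contains concluding remarks. All proofs are given in the Supplementary Materials that follow it.

## 2. Test statistics and monotonicity in the correlations

Let $X\sim N_d(0,\Sigma)$, where $\Sigma=(\rho_{ij})$ is a correlation matrix, possibly singular. Write $P^\Sigma$ for its law. The one-sided p-values are $p_i=\bar\Phi(X_i)$, where $\bar\Phi=1-\Phi$. We denote the standard normal density by $\phi$ and put $z_\alpha=\bar\Phi^{-1}(\alpha)$. We consider statistics

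$$T=\sum_{i=1}^d g_i(X_i),\qquad g_i\in C^2(\mathbb R),\quad g_i'>0. \tag{2.1}$$

We measure the heaviness of a transformation by $\kappa_i=g_i''/g_i'$. This function is unchanged when $g_i$ is multiplied by a positive weight, and $g_i$ is convex exactly when $\kappa_i\ge0$. If $g(x)=f(p)$ with $p=\bar\Phi(x)$, then $\kappa(x)=-x-\phi(x)f''(p)/f'(p)$. Put

$$m(x)=\phi(x)/\bar\Phi(x)-x .$$

It is classical that $m>0$, that $xm(x)<1$, and that $xm(x)\to1$ as $x\to\infty$. The usual combinations are as follows, where the error terms refer to $x\to\infty$.

| Method | $f(p)$ | $\kappa(x)$ |
|---|---|---|
| Stouffer | $z_p$ | $0$ |
| Fisher | $-2\log p$ | $m(x)$ |
| Power, $r>0$ | $p^{-r}$ | $rx+(1+r)m(x)$ |
| Cauchy | $\cot(\pi p)$ | $x+2m(x)+O(\phi(x))$ |
| Lévy | $\{\Phi^{-1}((1+p)/2)\}^{-2}$ | $2x+3m(x)+O(\phi(x))$ |

The power statistic corresponds to the generalized harmonic mean of Kim and Park (2023) with $\eta=1/r$.

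Write $\Sigma\le\Sigma'$ if $\rho_{ij}\le\rho'_{ij}$ for all $i,j$. We call $T$ *monotone up to level* $\alpha_0$ if, for all correlation matrices $\Sigma\le\Sigma'$ and all real $t$,

$$P^{\Sigma'}(T>t)\le\alpha_0\quad\Longrightarrow\quad P^{\Sigma}(T>t)\le P^{\Sigma'}(T>t). \tag{2.2}$$

In that case, every upper $\alpha$ quantile of $T$ with $\alpha\le\alpha_0$ is nondecreasing in the correlations.

## 3. Type I error of Fisher's method

### 3.1 Monotonicity up to level 0.05

We first present our main result.

**Theorem 1.** *Suppose that, for every $i$, we have $\kappa_i\ge0$ on $\mathbb R$ and*

$$\kappa_i(x)\le\frac{6}{5x+6}\qquad\text{for }x>-6/5. \tag{3.1}$$

*Then $T$ is monotone up to level $0.05$. In particular, this holds for $-2\sum_{i=1}^d w_i\log p_i$, for every $d$ and all weights $w_i>0$.*

The transformations need not be the same for all $i$. For example, one may use Stouffer's score for some studies and Fisher's score for others.

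### 3.2 Least favourable correlation matrices

Let $T_{\rm Fisher}=-2\sum_i\log p_i$, and let $\chi^2_\alpha(2d)$ be its upper $\alpha$ quantile under independence. For $0\le\rho\le1$, let $\Sigma_\rho$ be the matrix whose off-diagonal entries all equal $\rho$.

**Corollary 1.** *Let $0<\alpha\le0.05$ and $d\ge2$.*

1. *If $\rho_{ij}\ge0$ for all $i\ne j$, then $P^\Sigma(T_{\rm Fisher}\ge\chi^2_\alpha(2d))\ge\alpha$.*
2. *If $\rho_{ij}\le0$ for all $i\ne j$, then $P^\Sigma(T_{\rm Fisher}\ge\chi^2_\alpha(2d))\le\alpha$.*
3. *Let $t_{\alpha,\rho}$ be the upper $\alpha$ quantile of $T_{\rm Fisher}$ under $\Sigma_\rho$. Then*
$$\max\{P^\Sigma(T_{\rm Fisher}\ge t_{\alpha,\rho}):\ \rho_{ij}\le\rho\text{ for all }i\ne j\}=\alpha,$$
*and the maximum is attained at $\Sigma_\rho$.*
4. *For every $\Sigma$ and all positive weights summing to one, $P^\Sigma(\prod_i p_i^{w_i}\le\alpha)\le\alpha$.*

**Remark 1.**

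1. Part 1 establishes (3.4) of Kim and Park (2023) for one-sided p-values and $\alpha\le0.05$. Part 3 identifies the opposite extreme of $\mathcal F_{d,\rho}$. The value $t_{\alpha,\rho}$ is the smallest critical value that is valid on the whole class, and it can be computed from a one-factor model.
2. Under arbitrary dependence, the geometric mean must be multiplied by a factor tending to $e$ (Vovk and Wang, 2020). Part 4 removes this factor for one-sided Gaussian p-values at levels up to $0.05$.
3. Since $T$ is increasing in each $X_i$, the upper bounds remain true under the composite null $EX_i\le0$.

## 4. Heaviness of the tail and loss of monotonicity

We now allow heavier transformations, at the price of a smaller level.

**Theorem 2.** *Let $R>0$. Suppose that, for every $i$, we have $\kappa_i\ge0$ on $\mathbb R$ and*

$$2+2x\kappa_i(x)\le\max(x^2,R^2)\qquad\text{for }x\ge0. \tag{4.1}$$

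*Then $T$ is monotone up to level $\bar\Phi(R)$.*

The next theorem is a converse. It needs only equal weights and nonnegative correlations.

**Theorem 3.** *Let $g_i=g$ for all $i$, where $|g(x)|+|g'(x)|+|g''(x)|\le Ce^{cx^2}$ for some constants $C$ and $c$. Let $\alpha\in(0,1)$, and suppose that one of the following holds:*

*(a) $c<1/2$ and $2\kappa(z_\alpha)>z_\alpha$;*

*(b) $\kappa(z_\alpha)>z_\alpha$.*

*Then there are $d$, $\rho<1$, matrices $\Sigma\le\Sigma'$ in $\mathcal F_{d,\rho}$ and $t\in\mathbb R$ such that*

$$P^{\Sigma'}(T>t)<\alpha<P^\Sigma(T>t).$$

To compare the two theorems, let $g$ be convex with $c<1/2$, and let $x\kappa(x)$ be nondecreasing for $x\ge0$. For monotonicity up to a level $\alpha<1/2$ in all dimensions, it is then sufficient that $2\kappa(x)\le x-2/x$ for all $x\ge z_\alpha$. It is necessary that $2\kappa(x)\le x$ for all $x\ge z_\alpha$.

**Corollary 2.**

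1. *If $0<r<1/2$, then $\sum_iw_ip_i^{-r}$ is monotone up to level $\bar\Phi\big(\sqrt{(4+2r)/(1-2r)}\big)$, for every $d$ and all positive weights.*
2. *If $r\ge1/2$, there is no $\alpha_0>0$ such that $\sum_ip_i^{-r}$ is monotone up to level $\alpha_0$ for every $d$. The same is true of the Cauchy and Lévy combinations.*
3. *In Theorem 1, the level $0.05$ cannot be replaced by $0.16$, even for $T_{\rm Fisher}$.*

**Remark 2.** The failure for the Cauchy combination is not surprising, since its size is the same under independence and under perfect correlation. The range $1/2\le r<1$ is less expected. There the statistic has a finite mean and increases with the correlations in the convex order. Nevertheless, at any given level, raising correlations can lower its critical value.

## 5. Concluding Remarks

For one-sided Gaussian p-values and levels up to $0.05$, the null quantiles of Fisher's statistic are ordered by the entries of the correlation matrix. An upper bound on the correlations therefore yields an exact worst-case calibration. Power transformations retain this ordering, at a level free of the dimension, precisely when they have finite variance.

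Two questions remain open. Firstly, we have not found the largest admissible level for Fisher's statistic. It is at least $0.05$, and Theorem 3 shows that it is at most $\bar\Phi(x_*)\approx0.150$, where $x_*\approx1.036$ solves $2m(x)=x$. Secondly, our proof does not cover two-sided p-values, for which the weight $g_i'g_j'$ used below changes sign.

## Supplementary Materials

Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$, with density $\phi_n$. We use the following inequality of Ehrhard (1983). If $C_0,C_1\subset\mathbb R^n$ are convex sets of positive measure and $0<\lambda<1$, then

$$\Phi^{-1}\{\gamma_n((1-\lambda)C_0+\lambda C_1)\}\ge(1-\lambda)\Phi^{-1}\{\gamma_n(C_0)\}+\lambda\Phi^{-1}\{\gamma_n(C_1)\}.$$

### S1. Reduction to three dimensions

Theorems 1 and 2 both follow from the next proposition.

**Proposition 1.** *Let the $g_i$ in (2.1) be convex with $Eg_i'(X_i)^2<\infty$, and let $0<\alpha_0<1$. Suppose that every convex $K\subset\mathbb R^3$ with $\gamma_3(K)\ge1-\alpha_0$ contains a point $\mathbf o$ such that*

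$$\langle\mathbf u,\mathbf u-\mathbf o\rangle\ge2+2\kappa_i(\langle\mathbf v,\mathbf u\rangle)\,\langle\mathbf v,\mathbf u-\mathbf o\rangle \tag{S.1}$$

*for all $\mathbf u\notin K$, all unit vectors $\mathbf v$ and all $i$. Then $T$ is monotone up to level $\alpha_0$.*

We first prove a concavity property.

**Lemma 1.** *Assume the conditions of Proposition 1. Let $\Sigma$ be nonsingular and $P^\Sigma(T>t)\le\alpha_0$. Then, for $i\ne j$, the function*

$$M_{ij}(\tau)=E^\Sigma\big[g_i'(X_i)\,g_j'(X_j)\,1\{T\le\tau\}\big]$$

*is finite and concave on $[t,\infty)$.*

*Proof.* Finiteness follows from the Cauchy–Schwarz inequality.

Write $X=A\xi+B\zeta$, where $\xi\sim\gamma_2$ and $\zeta\sim\gamma_{d-2}$ are independent, and $X_i=\langle\mathbf v_1,\xi\rangle$ and $X_j=\langle\mathbf v_2,\xi\rangle$ for unit vectors $\mathbf v_1,\mathbf v_2$. Regarding $T$ as a convex function on $\mathbb R^d$, define

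$$a(\tau,\mathbf x)=\gamma_{d-2}\{\zeta:T(A\mathbf x+B\zeta)\le\tau\},\qquad K_\tau=\{(\mathbf x,y)\in\mathbb R^2\times\mathbb R:\Phi(y)\le a(\tau,\mathbf x)\}.$$

The set $\{(\tau,\mathbf x,\zeta):T(A\mathbf x+B\zeta)\le\tau\}$ is convex. Ehrhard's inequality, applied to its sections at fixed $(\tau,\mathbf x)$, shows that

$$\{(\tau,\mathbf u):\mathbf u\in K_\tau\}\quad\text{is a convex subset of }\mathbb R\times\mathbb R^3. \tag{S.2}$$

When $d=2$, the function $a$ is the indicator of a convex set and (S.2) is immediate. The sets $K_\tau$ increase with $\tau$.

View $\mathbf v_1,\mathbf v_2$ as vectors in $\mathbb R^2\times\{0\}$, and put $k(\mathbf u)=g_i'(\langle\mathbf v_1,\mathbf u\rangle)\,g_j'(\langle\mathbf v_2,\mathbf u\rangle)$. Integrating out $y$ gives

$$\gamma_3(K_\tau)=P^\Sigma(T\le\tau),\qquad M_{ij}(\tau)=\int_{K_\tau}k\,d\gamma_3 .$$

In particular $\gamma_3(K_t)\ge1-\alpha_0$. Let $\mathbf o\in K_t$ be a point satisfying (S.1) for $K=K_t$. For a unit vector $\theta$ and $\tau\ge t$, define

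$$\ell_\theta(\tau)=\sup\{\ell\ge0:\mathbf o+\ell\theta\in K_\tau\}\in[0,\infty],$$

$$J_\theta(\ell)=\ell^2(k\phi_3)(\mathbf o+\ell\theta),\qquad H_\theta(\ell)=\int_0^\ell J_\theta .$$

By (S.2), $\ell_\theta$ is concave and nondecreasing. If $\ell>\ell_\theta(t)$, then $\mathbf u=\mathbf o+\ell\theta\notin K_t$, and

$$\frac{\ell J_\theta'(\ell)}{J_\theta(\ell)}=2-\langle\mathbf u,\mathbf u-\mathbf o\rangle+\kappa_i(\langle\mathbf v_1,\mathbf u\rangle)\langle\mathbf v_1,\mathbf u-\mathbf o\rangle+\kappa_j(\langle\mathbf v_2,\mathbf u\rangle)\langle\mathbf v_2,\mathbf u-\mathbf o\rangle .$$

This is nonpositive, as we see by averaging (S.1) for $(i,\mathbf v_1)$ and $(j,\mathbf v_2)$. Hence $H_\theta$ is concave and nondecreasing on $[\ell_\theta(t),\infty]$, and $H_\theta\circ\ell_\theta$ is concave on $[t,\infty)$. The defining inequality of concavity remains valid when $\ell_\theta$ takes the value $\infty$. Polar coordinates about $\mathbf o$ give

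$$M_{ij}(\tau)=\int_{S^2}H_\theta(\ell_\theta(\tau))\,d\theta ,$$

which proves the lemma. ∎

*Proof of Proposition 1.* First let $\Sigma\le\Sigma'$ be nonsingular, and fix $t$. Let $\varphi_s$ be the centred normal density with covariance $(1-s)\Sigma+s\Sigma'$. Write $E_s$ for the corresponding expectation and put $\pi(s)=E_s1\{T>t\}$. The function $\pi$ is continuous on $[0,1]$.

Let $\chi$ be a smooth function increasing from $0$ to $1$, with $\chi'$ supported in a compact subset of $(t,t+\varepsilon)$. The identity of Plackett (1954) states that $\partial_s\varphi_s=\sum_{i<j}(\rho'_{ij}-\rho_{ij})\,\partial_i\partial_j\varphi_s$. Two integrations by parts, justified by $Eg_i'(X_i)^2<\infty$, give

$$\frac{d}{ds}E_s\chi(T)=\sum_{i<j}(\rho'_{ij}-\rho_{ij})\,E_s\big[\chi''(T)g_i'(X_i)g_j'(X_j)\big].$$

The last expectation equals $\int\chi''\,dM_{ij}=-\int\chi'''M_{ij}\,d\tau$, with $M_{ij}$ computed under $\varphi_s$. If $\pi(s)\le\alpha_0$, it is nonnegative, because $M_{ij}$ is concave on $[t,\infty)$ and $\chi'\ge0$. Letting $\varepsilon\downarrow0$, we find that $\pi$ is nondecreasing on every interval on which $\pi\le\alpha_0$.

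Suppose that $\pi(1)<\alpha_0$, and let $s_0$ be the smallest $s$ such that $\pi\le\alpha_0$ on $[s,1]$. Then $\pi(s_0)\le\pi(1)<\alpha_0$, so continuity forces $s_0=0$. We have proved that, for all $t$,

$$\min\{P^\Sigma(T>t),\alpha_0\}\le\min\{P^{\Sigma'}(T>t),\alpha_0\}. \tag{S.3}$$

For possibly singular matrices, apply (S.3) to $(1-\delta)\Sigma+\delta I\le(1-\delta)\Sigma'+\delta I$ and let $\delta\downarrow0$. Weak convergence gives (S.3) at the common continuity points $t$, and right continuity extends it to all $t$.

Inequality (S.3) implies (2.2) when $P^{\Sigma'}(T>t)<\alpha_0$. Suppose instead that $P^{\Sigma'}(T>t)=\alpha_0$. The support of $T$ is an interval, since $T$ is continuous and the support of $X$ is connected. Thus $P^{\Sigma'}(T>t')<\alpha_0$ for every $t'>t$, and we conclude by letting $t'\downarrow t$. ∎

### S2. Proof of Theorem 2

For $x\ge R$, condition (4.1) gives $\kappa_i(x)\le x/2-1/x$, so that $g_i'(x)\le C_ie^{x^2/4}/x$. As $g_i'$ is positive and nondecreasing, it follows that $Eg_i'(X_i)^2<\infty$.

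Let $K$ be convex with $\gamma_3(K)\ge\Phi(R)$. If $\mathbf u\notin K$, then $K$ lies in a half-space whose boundary passes through $\mathbf u$. This half-space has measure at most $\Phi(|\mathbf u|)$, so $|\mathbf u|\ge R$. In particular, we may take $\mathbf o=0$.

Put $x=\langle\mathbf v,\mathbf u\rangle$. If $x\ge0$, then

$$2+2x\kappa_i(x)\le\max(x^2,R^2)\le|\mathbf u|^2 .$$

If $x<0$, the left side is at most $2$, and $2\le R^2$ by (4.1) at zero. Hence (S.1) holds, and Proposition 1 applies. ∎

### S3. Proof of Theorem 1

The choice $\mathbf o=0$ does not reach level $0.05$. However, a convex set whose boundary comes close to the origin in one direction must extend further in the others, and we move $\mathbf o$ accordingly.

**Lemma 2.** *Let $K\subset\mathbb R^n$ be convex with $\gamma_n(K)\ge0.95$. There is a point $\mathbf w$ with $|\mathbf w|\le1/2$ such that*

$$|\mathbf u-\mathbf w|\ge1.88+|\mathbf w|/2\qquad\text{for all }\mathbf u\notin K .$$

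*Proof.* Let $\mathcal I(p)=\phi(z_p)$ with $\mathcal I(0)=0$. This function is increasing on $[0,1/2]$. By the Neyman–Pearson lemma, every measurable set $E$ satisfies $|\int_E\mathbf x\,d\gamma_n|\le\mathcal I(\gamma_n(E))$. Define

$$\mathbf b=\int_{K^c}\mathbf x\,d\gamma_n,\qquad\mathbf w=-4.75\,\mathbf b .$$

Since $\mathcal I(0.05)<0.1032$, we have $|\mathbf w|<1/2$. Write $\mathbf b=|\mathbf b|\mathbf e$ with $|\mathbf e|=1$.

Fix $\mathbf u\notin K$. There is a unit vector $\nu$ such that the half-space $H=\{\mathbf x:\langle\mathbf x,\nu\rangle>\langle\mathbf u,\nu\rangle\}$ is disjoint from $K$. Put $p=\gamma_n(H)\in(0,0.05]$, so that $\langle\mathbf u,\nu\rangle=z_p$. Splitting $K^c$ into $H$ and the remainder gives

$$\mathbf b=\mathcal I(p)\nu+\mathbf b',\qquad|\mathbf b'|\le\mathcal I(0.05-p).$$

Let $q=|\nu-\mathbf e/2|\in[1/2,3/2]$. Then

$$\langle\nu,\nu-\mathbf e/2\rangle=\frac{q^2}2+\frac38\ \ge\ \beta(q):=\max\Big(\frac q2+\frac14,\ \frac{3q}2-\frac34\Big).$$

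Using $|\mathbf u-\mathbf w|\ge\langle\mathbf u-\mathbf w,\nu\rangle$, we obtain

$$|\mathbf u-\mathbf w|-|\mathbf w|/2-1.88\ \ge\ z_p-1.88+4.75\,\langle\mathbf b,\nu-\mathbf e/2\rangle\ \ge\ F_q(p),$$

where

$$F_q(p)=z_p-1.88+4.75\,\{\beta(q)\,\mathcal I(p)-q\,\mathcal I(0.05-p)\}.$$

The function $F_q(p)$ is affine in $q$ on each of $[1/2,1]$ and $[1,3/2]$. It therefore suffices to prove $F_q\ge0$ for $q\in\{1/2,1,3/2\}$, where $\beta(q)$ equals $1/2$, $3/4$ and $3/2$, respectively.

Since $dz_p/dp=-1/\mathcal I(p)$ and $\mathcal I'(p)=z_p$, for $0<p<0.05$ we have

$$F_q'(p)=-\frac1{\mathcal I(p)}+4.75\,\{\beta(q)z_p+q\,z_{0.05-p}\},$$

$$F_q''(p)\ge\frac{z_p-4.75\,\beta(q)\,\mathcal I(p)}{\mathcal I(p)^2}\ge\frac{1.644-7.125\times0.1032}{0.1032^2}>80 .$$

Consequently, for any $p_0\in(0,0.05)$, we have $F_q\ge F_q(p_0)-F_q'(p_0)^2/160$ throughout $(0,0.05]$. Normal tables give the following values.

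| $q$ | $p_0$ | $z_{p_0}$ | $\mathcal I(p_0)$ | $z_{0.05-p_0}$ | $\mathcal I(0.05-p_0)$ | $F_q(p_0)$ | $F_q'(p_0)$ |
|---|---|---|---|---|---|---|---|
| $1/2$ | 0.046 | 1.68494 | 0.096477 | 2.65207 | 0.011847 | 0.0059 | −0.06 |
| $1$ | 0.025 | 1.95996 | 0.058445 | 1.95996 | 0.058445 | 0.0106 | −0.82 |
| $3/2$ | 0.014 | 2.19729 | 0.035687 | 1.79912 | 0.079076 | 0.0081 | 0.45 |

In every row, $F_q(p_0)>0.005$ and $|F_q'(p_0)|<0.85$. As $0.85^2/160<0.005$, the lemma follows. ∎

*Proof of Theorem 1.* By (3.1), each $g_i'$ grows at most polynomially, so $Eg_i'(X_i)^2<\infty$.

Let $K\subset\mathbb R^3$ be convex with $\gamma_3(K)\ge0.95$. Take $\mathbf w$ from Lemma 2, and put $\delta=|\mathbf w|$ and $\mathbf o=2\mathbf w$. Since $|\mathbf o-\mathbf w|\le1/2$, the lemma shows that $\mathbf o\in K$.

For $\mathbf u\notin K$, let $\varrho=|\mathbf u-\mathbf w|\ge1.88+\delta/2$. Then $\langle\mathbf u,\mathbf u-\mathbf o\rangle=\varrho^2-\delta^2$. For a unit vector $\mathbf v$, the number $x=\langle\mathbf v,\mathbf u\rangle$ satisfies $x\le\varrho+\delta$ and $\langle\mathbf v,\mathbf u-\mathbf o\rangle\le x+2\delta$. We claim that

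$$\kappa_i(x)\,\langle\mathbf v,\mathbf u-\mathbf o\rangle\le1.2\,\frac{\varrho+3\delta}{\varrho+\delta+1.2}.$$

If $x\le-2\delta$, the left side is nonpositive. Otherwise $x>-1$, and (3.1) bounds it by $1.2(x+2\delta)/(x+1.2)$. This bound is increasing in $x$ because $2\delta<1.2$, which proves the claim.

Thus (S.1) follows once we show that

$$\varrho^2-\delta^2-2-2.4\,\frac{\varrho+3\delta}{\varrho+\delta+1.2}\ge0 .$$

The left side is increasing in $\varrho\ge1.88$. At $\varrho=1.88+\delta/2$, its product with $\varrho+\delta+1.2$ equals

$$0.213952-0.308\,\delta+0.51\,\delta^2-1.125\,\delta^3 .$$

For $0\le\delta\le1/2$, this is at least $0.2139-0.154-0.0525/4>0$. Proposition 1 now gives the first assertion.

It remains to check (3.1) for Fisher's transformation, for which $\kappa_i=m>0$. For $x>-6/5$, let $U(x)=x+6/(5x+6)$, which is positive. Differentiation gives

$$\frac d{dx}\Big\{\bar\Phi(x)-\frac{\phi(x)}{U(x)}\Big\}=-\phi(x)\,\frac{5x^2-24x+30}{(5x^2+6x+6)^2}<0,$$

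since $24^2<4\cdot5\cdot30$. The expression in braces tends to zero at infinity, so it is positive. Therefore $m(x)<6/(5x+6)$. ∎

### S4. Proof of Theorem 3

The second-order expansion below is of the type used for portfolio quantiles by Gouriéroux, Laurent and Scaillet (2000). Put $x=z_\alpha$, and let $W,Z,Z_1,Z_2,\ldots$ be independent standard normal variables.

*Step 1: choice of a background term.* In case (a), let

$$G(w)=Eg(\epsilon w+\sqrt{1-\epsilon^2}\,Z),\qquad0<\epsilon<1 .$$

The growth bound permits differentiation under the expectation. It shows that $G'>0$ and that $G''(x)/G'(x)=O(\epsilon)$ as $\epsilon\downarrow0$. For an integer $N$, put $A=NG$ and $L=A+g$. Choosing $\epsilon$ small and then $N$ large, we obtain

$$D:=2\kappa(x)-x-L''(x)/L'(x)>0. \tag{S.4}$$

In case (b), take $N=0$, $A=0$ and $L=g$. Then (S.4) holds by assumption.

*Step 2: two correlation matrices.* Let $s>0$ be small, with $cs<1/2$, and let $d=n+Nn$. In both models, the last $Nn$ coordinates are $X_l=\epsilon W+\sqrt{1-\epsilon^2}Z_l$. The first $n$ coordinates are

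$$X_l=\sqrt{1-s}\,W+\sqrt s\,Z_l\ \text{ under }\Sigma,\qquad X_l=\sqrt{1-s}\,W+\sqrt s\,Z\ \text{ under }\Sigma' .$$

Both matrices have nonnegative entries, and $\Sigma\le\Sigma'$. Put $g_s(w)=Eg(\sqrt{1-s}\,w+\sqrt sZ)$. By the conditional law of large numbers, $T/n$ converges in the two models to

$$Y=A(W)+g_s(W),\qquad Y'=A(W)+g(\sqrt{1-s}\,W+\sqrt s\,Z),$$

respectively. Both limits are strictly increasing in $W$, so their laws are continuous. For $t_s=A(x)+g_s(x)$, we have $P(Y>t_s)=\alpha$. Taylor's formula and the growth bound give

$$t_s=L(x)+\tfrac s2\{g''(x)-xg'(x)\}+o(s).$$

*Step 3: the tail of $Y'$.* By the implicit function theorem, the equation $A(\omega)+g(\sigma\omega+u)=t$ defines a $C^2$ function $\omega(u,\sigma,t)$ near $(0,1,L(x))$, where $\omega=x$. At that point, with derivatives of $g$ and $L$ evaluated at $x$,

$$\omega_t=\frac1{L'},\qquad\omega_\sigma=-\frac{xg'}{L'},\qquad\omega_u=-\frac{g'}{L'},\qquad\omega_{uu}=-\frac{L''\omega_u^2+g''(2\omega_u+1)}{L'} .$$

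For a sufficiently small fixed $u_0$, on the event $|\sqrt sZ|\le u_0$ we have

$$P(Y'>t_s\mid Z)=\bar\Phi\{\omega(\sqrt sZ,\sqrt{1-s},t_s)\}.$$

The complementary event has probability $o(s)$. Expanding to second order, and using the symmetry of $Z$, gives

$$P(Y'>t_s)=\alpha-\frac s2\,\phi(x)\Big\{\omega_{uu}-x\omega_u^2+\frac{g''}{L'}\Big\}+o(s)=\alpha-\frac s2\,\phi(x)\,\omega_u^2\,D+o(s).$$

By (S.4), this is less than $\alpha$ for small $s$.

*Step 4: conclusion.* Fix such an $s$. For $t$ slightly below $t_s$, we have $P(Y'>t)<\alpha<P(Y>t)$. Hence, for large $n$,

$$P^{\Sigma'}(T>nt)<\alpha<P^\Sigma(T>nt).$$

In both models $T$ is strictly increasing in $W$ and so has no atoms. The strict inequalities therefore persist for $(1-\delta)\Sigma+\delta I$ and $(1-\delta)\Sigma'+\delta I$ when $\delta>0$ is small. These matrices belong to $\mathcal F_{d,1-\delta}$. ∎

### S5. Proofs of the corollaries

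*Proof of Corollary 1.* A weighted Fisher statistic is a strictly convex function of $X$. It has no atoms under any $\Sigma$, so strict and weak inequalities in the rejection rule are interchangeable.

For part 1, suppose that the probability were less than $\alpha$. Then (2.2), applied to $I\le\Sigma$, would make the size under independence less than $\alpha$, a contradiction.

Parts 2 and 3 are (2.2) for $\Sigma\le I$ and $\Sigma\le\Sigma_\rho$, respectively. For part 4, use $\Sigma\le\Sigma_1$. Under $\Sigma_1$, the variable $\prod_ip_i^{w_i}=p_1$ is uniform. ∎

*Proof of Corollary 2.* For the power transformation, $\kappa(x)=r\phi(x)/\bar\Phi(x)+m(x)>0$. For $x\ge0$,

$$2+2x\kappa(x)\le2rx^2+4+2r .$$

If $r<1/2$ and $R^2=(4+2r)/(1-2r)$, the right side equals $2rx^2+(1-2r)R^2\le\max(x^2,R^2)$. Part 1 follows from Theorem 2.

If $1/2\le r<1$, the growth bound holds with any $c\in(r/2,1/2)$, and $2\kappa(x)>x$ for all $x$. Thus Theorem 3(a) applies at every level. If $r\ge1$, then $\kappa(x)>x$ for all $x$, and Theorem 3(b) applies at every level. The Cauchy and Lévy transformations satisfy the growth bound for some $c$, and the table in Section 2 shows that $\kappa(x)>x$ for all large $x$. Hence Theorem 3(b) applies at all sufficiently small levels. This proves part 2.

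Finally, $z_{0.16}=0.994\ldots$ and $m(z_{0.16})>0.52$, so Theorem 3(a) applies to Fisher's transformation with $\alpha=0.16$. This proves part 3. ∎

## References

Brown, M. B. (1975). A method for combining non-independent, one-sided tests of significance. *Biometrics 31*, 987–992.

Chi, Z., A. Ramdas, and R. Wang (2024). Multiple testing under negative dependence. arXiv:2212.09706.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica 53*, 281–301.

Embrechts, P., A. McNeil, and D. Straumann (2002). Correlation and dependence in risk management: properties and pitfalls. In *Risk Management: Value at Risk and Beyond*, 176–223. Cambridge University Press.

Fisher, R. A. (1934). *Statistical Methods for Research Workers*. Edinburgh: Oliver & Boyd.

Fogarty, C. B. (2026). Gaussian comparison above the median. arXiv:2607.06874.

Gouriéroux, C., J.-P. Laurent, and O. Scaillet (2000). Sensitivity analysis of values at risk. *Journal of Empirical Finance 7*, 225–245.

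Joag-Dev, K., M. D. Perlman, and L. D. Pitt (1983). Association of normal random variables and Slepian's inequality. *Annals of Probability 11*, 451–455.

Kim, J. and J. Park (2023). Combining p-values using heavy tailed distributions and their asymptotic results with applications to genomic data. *Statistica Sinica*, Preprint SS-2023-0117, doi:10.5705/ss.202023.0117.

Kost, J. T. and M. P. McDermott (2002). Combining dependent p-values. *Statistics and Probability Letters 60*, 183–190.

Liu, Y. and J. Xie (2020). Cauchy combination test: a powerful test with analytic p-value calculation under arbitrary dependency structures. *Journal of the American Statistical Association 115*, 393–402.

Müller, A. and M. Scarsini (2000). Some remarks on the supermodular order. *Journal of Multivariate Analysis 73*, 107–119.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika 41*, 351–360.

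Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal 41*, 463–501.

Székely, G. J. and N. K. Bakirov (2003). Extremal probabilities for Gaussian quadratic forms. *Probability Theory and Related Fields 126*, 184–202.

Tian, J., X. Chen, E. Katsevich, J. Goeman, and A. Ramdas (2023). Large-scale simultaneous inference under dependence. *Scandinavian Journal of Statistics 50*, 750–796.

Vovk, V. and R. Wang (2020). Combining p-values via averaging. *Biometrika 107*, 791–808.

Wilson, D. J. (2019). The harmonic mean p-value for combining dependent tests. *Proceedings of the National Academy of Sciences 116*, 1195–1200.
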